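\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[compress]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\spn}{\mathrm{span}}

\title{Gate Elimination in Neural Networks with Conditional Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network can avoid work in two ways: gates can route the input to a small part of the network, or most neurons can receive nothing but zeros. For Rectified Linear Unit (ReLU) networks, it is known that gates can exploit any sparsity of the second kind. We prove the converse. Suppose that a conditional network with arbitrary real weights computes a continuous function of $p$ variables using $T$ operations per input. Then, an ordinary ReLU network computes exactly the same function with $\widetilde O(p^3(T+p))$ active weights on every input. Conditional computation and activation sparsity are thus polynomially equivalent. Outside a set of inputs of arbitrarily small probability, $O(pT)$ active weights suffice, and we show that this rate is the best possible. For weights of finite precision, the total size of the network can also be preserved up to a polynomial factor. Our achievability result follows from a general representation theorem, by which every continuous function with $n$ affine pieces has an exact ReLU network with $\widetilde O(p^3(p+\log n))$ active weights.
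\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Conditional Computation and Activation Sparsity}

A conditional network contains gates, which inspect intermediate results and decide which part of the network to execute next \cite{bengio}. Early-exit networks \cite{branchy} and mixtures of experts \cite{shazeer} are prominent examples. Networks without gates can also leave most of their weights unused, since a ReLU neuron with zero output sends nothing to its successors. Such activation sparsity is common in trained models \cite{lazy}, and has been used to convert them to gated ones \cite{moefication}. Approximation guarantees for sparse models with hash-based routing appear in \cite{baykal}.

Koyuncu \cite{koyuncu} gave a formal link between the two mechanisms. If an ordinary ReLU network with $p$ inputs has $\omega$ active weights on an input, then a conditional network can reproduce its output with $p+4\omega$ operations. On this basis, he proposed to dispense with the placement of gates altogether, and to search only for ordinary networks with few active weights. This raises a basic question: \emph{does such a search miss anything?} Equivalently, are there continuous functions that are cheap with gates, but expensive for all ordinary networks?

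For the task of memorizing $n$ patterns, \cite{koyuncu} imitates the gates by small ReLU switches and obtains $O(\log n)$ active weights in fixed dimension. As noted there, the guarantee concerns the stored patterns, and fails near the decision boundaries. The difficulty is a real one. A ReLU switch is continuous, so it has a transition zone. If it blocks both branches in this zone, the output is wrong. If it opens both, the work can double at every gate, and exponentially many branches may meet at a single point. Moreover, a gate can steer a large signal according to the sign of an arbitrarily small number, which no ReLU network can do.

\subsection{Exact Representation and Point Location}

ReLU networks represent exactly the continuous piecewise linear (CPWL) functions \cite{arora}. A number of neurons quadratic in the number of convex regions is sufficient \cite{chen}, and so are two hidden layers if the size is unrestricted \cite{brunck}. The realization of a single continuous if-else statement is discussed in \cite{huybrechs}. Hertrich and Sering \cite{sering} asked which branching algorithms can be replaced by ReLU networks of polynomial size. The recent work \cite{virtual} obtains such networks from efficient optimization algorithms, in particular for weighted matching. These results concern the size or the depth of a network. They do not give an active part that is much smaller than the whole, which is the purpose of conditional computation.

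With branching, the situation is well understood. A point in $\R^p$ can be located among $N$ hyperplanes with $\mathrm{poly}(p)\log N$ linear tests \cite{meiser,ezra,ehks,klm}, following the early work \cite{madh}. Every CPWL function with $n$ pieces can therefore be evaluated with $\mathrm{poly}(p)\log n$ operations by a conditional network. These algorithms are discontinuous at every step. To our knowledge, no corresponding bound was known for ordinary networks.

\subsection{Scope, Main Results, and Organization}

We show that gates can always be eliminated, exactly and at a polynomial cost. Section \ref{sec:model} describes the models. Section \ref{sec:rep} gives our representation theorem: a continuous function that is affine between $N$ hyperplanes has a ReLU network with $\widetilde O(p^3(p+\log N))$ active weights on every input. The bound does not depend on the coefficients of the hyperplanes, or on how degenerate their intersections are. In Section \ref{sec:synth}, we deduce the converse to the synthesis theorem of \cite{koyuncu}, and a version that also preserves size. Section \ref{sec:limits} shows that an overhead of order $p$ is unavoidable, which matches our bound on the average cost. We conclude in Section \ref{sec:conc}. The complete achievability proofs are in the appendices.

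We use several earlier ideas. Our switch is a variant of the one in \cite{koyuncu}. Lemma \ref{lem:sample} is a form of the vertical decomposition method of \cite{ezra,ehks}. Medians of shifted copies are used to remove transition zones in \cite{lu}, and the use of $2p+1$ copies with at most $p$ failures goes back to Kolmogorov \cite{kolmogorov}. The finite-precision result uses the rounding method of Frank and Tardos \cite{ft}. It is close in spirit to \cite{virtual}, and what we claim for it is the simultaneous control of size and activity. Counting transcendence degrees is classical in algebraic complexity \cite{bcs}.

{\bf Notation:} The input and output dimensions are $p$ and $r$, and $q=p+1$. The augmented input is $\bar x=[1\ x^T]^T$. An affine form $h(x)=h^T\bar x$ is identified with its coefficient vector $h\in\R^q$, and ranks and spans refer to these vectors. We write $\phi(v)=\max\{0,v\}$, and $[v]_u=\max\{-u,\min\{v,u\}\}$ for clipping at level $u\ge0$, applied component-wise. Logarithms are to base $2$ unless indicated. Constants in $O(\cdot)$ are absolute, and $\widetilde O(\cdot)$ also hides a factor of $\log^2 q$.

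\section{System Model}
\label{sec:model}

\subsection{Unconditional Feedforward Networks}

An unconditional network $F$ is a finite directed acyclic graph whose edges carry non-zero real weights. Its $q$ input nodes hold $\bar x$. A hidden neuron outputs $\phi$ of the weighted sum of its predecessors. Each of the $r$ output neurons outputs the weighted sum itself. Biases are the weights that leave the constant input, and they are counted like all other weights. This is the model of \cite{koyuncu}, including skip connections, except that we make the last layer linear to allow negative outputs.

\subsection{Measuring the Cost of Computation}

\begin{definition}[\cite{koyuncu}]
Fix an input $x$. All input nodes are active. A neuron is active if at least one of its predecessors has a non-zero output. A weight is active if both of its endpoints are active.
\end{definition}

Let $W(x;F)$ be the number of active weights. We say that a node \emph{fires} if its output is non-zero. All outgoing weights of a firing node are active, so a signal cannot be broadcast for free. For a CPWL function $f$, let $\mathsf W(f)$ be the minimum of $\max_{x\in\R^p}W(x;F)$ over all networks $F$ that equal $f$ on $\R^p$.

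\subsection{Conditional Networks}

A conditional network is a finite rooted binary tree. Each vertex holds a sequence of operations. An operation multiplies a variable by a constant, adds two variables, or applies $\phi$ to a variable. The available variables are the components of $\bar x$ and the earlier results on the path from the root. Each internal vertex ends with a gate, which compares a variable to a constant by one of $<,\le,=,\ne,\ge,>$ and selects a child. A gate counts as one operation. Each leaf names $r$ variables as the output. The \emph{size} is the number of operations in the entire tree. The conditional networks of \cite{koyuncu} are of this form.

Let $\mathsf C(f)$ be the least $T$ such that some conditional network computes $f$ with at most $T$ operations on every input. The synthesis procedure of \cite[Theorem 1]{koyuncu} evaluates only the active neurons, and branches on whether each output is zero. It is stated for a finite dataset, but it applies to all inputs, since there are finitely many patterns of zeros. Hence,
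\begin{align}
\label{eq:easy}
\mathsf C(f)\in O(q+\mathsf W(f)).
\end{align}

\section{Exact Representation with Low Computational Complexity}
\label{sec:rep}

Let $H$ be a finite set of non-zero affine forms. The \emph{cells} of $H$ are the connected components of the set on which no form in $H$ vanishes. The following theorem is our main tool.

\begin{theorem}
\label{th:rep}
Let $H$ be a set of $N\ge1$ non-zero affine forms, and let $f:\R^p\to\R^r$ be continuous and affine on every cell of $H$. There is an unconditional network $F$ such that, for every $x\in\R^p$, we have $F(x)=f(x)$ and
\begin{align}
\label{eq:main}
W(x;F)\in O\bigl(q^3(q+\log N)\log^2q+q^3r\bigr).
\end{align}
The network has at most $r\,2^{O(q(q+\log N)\log q)}$ weights in total.
\end{theorem}

\begin{proof} (Sketch)
A continuous network cannot determine the cell of $x$, because some forms may be arbitrarily close to zero. We therefore work in stages, from large values to small ones. A stage receives the values of a basis of the undecided forms. It decides the signs of the forms that are not tiny relative to these values. The remaining forms have a smaller rank, so there are at most $q$ stages.

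After each stage, we guess an affine piece of $f$ that is consistent with the known signs. By continuity of $f$, the error of the guess is a linear combination of the undecided forms. The next correction can thus be computed from the small values alone, and a small signal never has to steer a large one.

Each stage is a tree of tests, and a potential function shows that all stages together need only $O(q(q+\log N)\log q)$ tests. We implement the tests by switches that never open both branches. Only one path is then active, although the output may be wrong in the transition zones. Finally, we take $2p+1$ copies with slightly different thresholds, chosen so that no input lies in a transition zone of more than $p$ copies. The median of the copies is exact. The complete proof is in Appendix \ref{app:rep}.
\end{proof}

\begin{corollary}
\label{cor:rep}
Let $f:\R^p\to\R$ be a CPWL function.
\begin{enumerate}[label={[\roman*]}]
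\item If $f$ has $n$ distinct affine pieces, then $\mathsf W(f)\in\widetilde O(q^3(q+\log n))$.
\item If $f$ is computed by a network with one hidden layer of $m$ neurons, then $\mathsf W(f)\in\widetilde O(q^3(q+\log m))$.
\item If $f$ is computed by a network with $L$ hidden layers of width $m\ge2$, then $\mathsf W(f)\in\widetilde O(q^4L\log m)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For [i], let $H$ consist of the differences of distinct pieces. No two pieces agree anywhere in a cell, so by continuity $f$ follows a single piece there. For [ii] and [iii], note that $m$ hyperplanes cut a convex set into at most $(m+1)^p$ parts. The first $\ell-1$ layers thus produce at most $(m+1)^{p(\ell-1)}$ open convex regions, on each of which the weighted sums entering Layer $\ell$ are affine. Collecting the non-zero forms gives $N\le Lm(m+1)^{p(L-1)}$.
\end{proof}

Hence, any network can be rewritten, without changing its value at any input, so that its width enters the cost only logarithmically.

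Corollary \ref{cor:rep} also strengthens memorization with $O(\log n)$ active weights. Given distinct patterns $x_1,\ldots,x_n$ with labels $d_i\in\{-1,1\}$, not all equal, consider
\[
f(x)=\min_{i:\,d_i=-1}\|x-x_i\|_2^2-\min_{i:\,d_i=1}\|x-x_i\|_2^2 .
\]
The quadratic terms cancel, so $f$ has at most $n^2$ affine pieces. Its sign is the nearest neighbor rule. It recalls $d_i$ under every perturbation shorter than half the distance between the two classes, which is the largest possible radius. An ordinary network can achieve this with $\widetilde O(q^3(q+\log n))$ active weights on every input, whether or not the input is near the dataset.

\section{Synthesizing an Unconditional Network out of a Conditional Network}
\label{sec:synth}

We can now reverse (\ref{eq:easy}). The only assumption on the function is continuity, which is necessary because all unconditional networks are continuous. The intermediate variables of the conditional network may be discontinuous.

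\begin{theorem}
\label{th:synth}
Suppose that a conditional network with real weights computes a continuous function $f:\R^p\to\R^r$, performing $\tau(x)\le T$ operations on input $x$. Fix any probability density on $\R^p$ and any $\eta>0$. There is an unconditional network $F$ that equals $f$ on all of $\R^p$ and satisfies the following:
\begin{enumerate}[label={[\roman*]}]
\item For every $x$, we have $W(x;F)\in O\bigl(q^3(q+T)\log^2q+q^3r\bigr)$.
\item For every $x$ outside a set of probability at most $\eta$, we have $W(x;F)\in O\bigl(q(\tau(x)+r)\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof} (Sketch)
The gates and ReLUs of the conditional network define at most $2^T$ hyperplanes, so Theorem \ref{th:rep} gives [i]. For [ii], we add a direct imitation of the conditional network that records how close it comes to a transition zone. The network of Theorem \ref{th:rep} receives a non-zero input only if this margin is small. See Appendix \ref{app:synth} for the details.
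\end{proof}

Combining [i] with (\ref{eq:easy}) answers the question of Section \ref{sec:intro}.

\begin{corollary}
\label{cor:equiv}
Every CPWL function $f:\R^p\to\R$ satisfies
\[
\mathsf C(f)\in O\bigl(q+\mathsf W(f)\bigr)\qquad\text{and}\qquad \mathsf W(f)\in\widetilde O\bigl(q^3(q+\mathsf C(f))\bigr).
\]
\end{corollary}

The overhead depends on the input dimension only. It does not grow with the number of gates, or with the magnitude or precision of the weights. Also, taking $\eta$ small in Theorem \ref{th:synth} gives
\begin{align}
\label{eq:avg}
\mathbb E\,W(X;F)\in O\bigl(q(\mathbb E\,\tau(X)+r)\bigr)
\end{align}
for a random input $X$ with the given density. Thus, the savings of an early-exit network on easy inputs survive the removal of its gates.

The network of Theorem \ref{th:synth} can be exponentially larger than the conditional network. For weights of finite precision, this can be avoided.

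\begin{theorem}
\label{th:size}
Suppose that a conditional network of size $S\ge1$ computes a continuous function $f:\R^p\to\R^r$ with at most $T$ operations per input. Suppose that its constants are integer multiples of $2^{-b}$ with magnitude at most $2^b$, where $b,T\ge1$ are integers. There is an unconditional network that equals $f$ on $\R^p$, has $S\cdot\mathrm{poly}(p,r,T,b)$ weights, and has $\mathrm{poly}(p,r,T,b)$ active weights on every input.
\end{theorem}

\begin{proof} (Sketch)
We keep the stages of Theorem \ref{th:rep}, but replace each tree of tests by a Boolean circuit that performs lattice reduction. A bit is represented by zero or by the magnitude of the current signal. The conditional network is stored in look-up tables, of which one path is active per read. The complete proof is in Appendix \ref{app:size}.
\end{proof}

\section{Ultimate Limits to Gate Elimination}
\label{sec:limits}

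A conditional network keeps its input in memory while it searches for the right weights. An unconditional network has to carry the input to those weights. The following theorem shows that no architecture avoids the cost of this transport.

\begin{theorem}
\label{th:lower}
Let $a_1,\ldots,a_M$ be affine forms whose $Mq$ coefficients are algebraically independent over $\mathbb Q$. Suppose that an unconditional network $F$ equals $a_j$ on an open ball $B_j$, for every $j$. If $X$ is uniform on a uniformly chosen ball, then
\[
\mathbb E\,W(X;F)\ge q\bigl(\lfloor\log M\rfloor-1\bigr).
\]
\end{theorem}

\begin{proof}
Let $\deg u$ be the number of weights that leave node $u$. The \emph{cost} of a path that starts at an input node is the sum of $\deg u$ over all of its nodes but the last. Over the paths with $k$ edges from a given input node, the products of the numbers $1/\deg u$ sum to at most $1$. Since $2^{-d}\le1/(2d)$ for integers $d\ge1$, the sum of $2^{-\mathrm{cost}}$ over all paths with at least one edge is at most $q\sum_{k\ge1}2^{-k}=q$. Hence, at most $q2^t$ such paths have cost at most $t$.

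Let $c(u)$ be the least cost of a path to $u$, and fix an integer $t\ge0$. Call $u$ \emph{inner} if $c(u)+\deg u\le t$, and \emph{boundary} if $c(u)\le t<c(u)+\deg u$. Each weight that leaves an inner node is the last edge of a path of cost at most $t$. There are thus at most $q2^t$ such weights. Let $\mathbb K$ be the field that they generate.

Choose $x_j\in B_j$ such that its components are non-zero and the set of firing hidden neurons is constant near $x_j$. Almost every point qualifies. Near $x_j$, the output of $F$ is a sum over the paths through firing nodes, each path contributing its input component times the product of its weights. If a path has a non-inner node before the output, then the first such node $u$ has $c(u)\le t$ and is a boundary node. Splitting the paths at that node gives
\[
a_j=\alpha_j+\sum_u\gamma_{j,u}\,\beta_{j,u},\qquad \alpha_j,\beta_{j,u}\in\mathbb K^q,\quad \gamma_{j,u}\in\R,
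\]
where $u$ runs over the firing boundary nodes. Let $n_t(x_j)$ be the number of these nodes. All $Mq$ coefficients lie in a field generated by at most $q2^t+\sum_jn_t(x_j)$ real numbers. By algebraic independence,
\begin{align}
\label{eq:cut}
\frac1M\sum_{j=1}^Mn_t(x_j)\ge q\Bigl(1-\frac{2^t}M\Bigr).
\end{align}
A firing node $u$ is a boundary node for exactly $\deg u$ values of $t$, and its $\deg u$ outgoing weights are active. Therefore, $W(x_j;F)\ge\sum_tn_t(x_j)$. Summing (\ref{eq:cut}) over $0\le t<\lfloor\log M\rfloor$ and averaging over the points $x_j$ concludes the proof.
\end{proof}

Algebraic independence holds for almost all choices of coefficients. We obtain the following converse results.

\begin{corollary}
\label{cor:lower}
There is an absolute constant $c$ such that the following hold for every $p$.
\begin{enumerate}[label={[\roman*]}]
\item For every integer $T\ge cq$, there are a continuous $f$ with $\mathsf C(f)\le T$ and an input density such that every unconditional network $F$ for $f$ has $\mathbb E\,W(X;F)\ge qT/2$.
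\item For every $n\ge2$, there is a scalar $f$ as in Theorem \ref{th:rep} with $N\in O(p^2n)$ and $\mathsf W(f)\ge q(p\log n-2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For [i], let $\xi$ denote the first component of $x$, and put
\[
f(x)=\sum_{j=1}^{2^k}\min\bigl\{\phi(1-|\xi-2j|),\,\phi(a_j(x))\bigr\}.
\]
Choose algebraically independent coefficients with $0<a_j<1$ at the point $[2j\ 0\cdots0]^T$, so that $f=a_j$ near that point. A binary search on $\xi$ finds the only term that can be non-zero. Thus, $\mathsf C(f)\le k+c_0q$ for an absolute integer constant $c_0$. Apply Theorem \ref{th:lower} with $k=T-c_0q$.

For [ii], consider the standard triangulation of $\R^p$ by the hyperplanes on which a coordinate, or a difference of two coordinates, is an integer. Let $f$ interpolate algebraically independent values on $\{0,\ldots,2n-1\}^p$ and zero on the rest of $\Z^p$. Only the $O(p^2n)$ hyperplanes that meet $[-1,2n]^p$ are needed in $H$. Choose one simplex in each cube $2v+[0,1]^p$, where $v\in\{0,\ldots,n-1\}^p$. These $n^p$ simplices have disjoint vertex sets. On each, the coefficients of $f$ are an invertible rational transformation of the vertex values, so Theorem \ref{th:lower} applies with $M=n^p$.
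\end{proof}

By (\ref{eq:avg}) and [i], the price of eliminating gates is a factor of exactly $\Theta(p)$ in the average cost. By [ii] with $n\ge2^q$, the bound of Theorem \ref{th:rep} is optimal up to a factor of $\widetilde O(p)$.

\section{Conclusions and Discussions}
\label{sec:conc}

We have shown that, for continuous functions, every saving that gates provide is also available to an ordinary ReLU network, up to a polynomial in the input dimension. The simulation is exact on all inputs and allows arbitrary real weights. Together with the synthesis theorem of \cite{koyuncu}, this makes the number of active weights a characterization of the cost of conditional computation, up to such factors. For weights of finite precision, the total size and the cost per input can be preserved together.

Two quantitative questions remain open. First, the overhead is $\Theta(p)$ on average, but on the worst input we only know that it lies between the orders $p$ and $p^3\log^2p$. One factor of $p$ in the upper bound comes from the $2p+1$ copies, which might be able to share their work. Second, we do not know whether Theorem \ref{th:size} holds for arbitrary real weights.

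Our results concern expressive power. The networks that we construct are deep, and their switches have very large gains. Whether training with a sparsity penalty can find networks of comparable activity is a separate problem.

\begin{thebibliography}{99}
\bibitem{bengio} Y. Bengio, N. L\'eonard, and A. Courville, ``Estimating or propagating gradients through stochastic neurons for conditional computation,'' arXiv:1308.3432, 2013.
\bibitem{branchy} S. Teerapittayanon, B. McDanel, and H. T. Kung, ``BranchyNet: Fast inference via early exiting from deep neural networks,'' in \emph{ICPR}, 2016.
\bibitem{shazeer} N. Shazeer et al., ``Outrageously large neural networks: The sparsely-gated mixture-of-experts layer,'' in \emph{ICLR}, 2017.
\bibitem{lazy} Z. Li et al., ``The lazy neuron phenomenon: On emergence of activation sparsity in transformers,'' in \emph{ICLR}, 2023.
\bibitem{moefication} Z. Zhang et al., ``MoEfication: Transformer feed-forward layers are mixtures of experts,'' in \emph{Findings of ACL}, 2022.
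\bibitem{baykal} C. Baykal, N. Dikkala, R. Panigrahy, C. Rashtchian, and X. Wang, ``A theoretical view on sparsely activated networks,'' in \emph{NeurIPS}, 2022.
\bibitem{koyuncu} E. Koyuncu, ``Memorization capacity of neural networks with conditional computation,'' in \emph{ICLR}, 2023, arXiv:2303.11247.
\bibitem{arora} R. Arora, A. Basu, P. Mianjy, and A. Mukherjee, ``Understanding deep neural networks with rectified linear units,'' in \emph{ICLR}, 2018.
\bibitem{chen} K.-L. Chen, H. Garudadri, and B. D. Rao, ``Improved bounds on neural complexity for representing piecewise linear functions,'' in \emph{NeurIPS}, 2022.
\bibitem{brunck} F. Brunck, C. Hertrich, K. Ruess, J. Stade, and A. Yehudayoff, ``Two ReLU layers is all you need,'' arXiv:2610.28587, 2026.
\bibitem{huybrechs} D. Huybrechs, ``On the algorithmic construction of deep ReLU networks,'' arXiv:2506.19104, 2025.
\bibitem{sering} C. Hertrich and L. Sering, ``ReLU neural networks of polynomial size for exact maximum flow computation,'' \emph{Math. Program.}, 2024, arXiv:2102.06635.
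\bibitem{virtual} ``Virtual extended formulations from efficient optimization,'' arXiv:2612.21167, 2026.
\bibitem{meiser} S. Meiser, ``Point location in arrangements of hyperplanes,'' \emph{Inform. and Comput.}, vol. 106, 1993.
\bibitem{ezra} E. Ezra and M. Sharir, ``A nearly quadratic bound for point-location in hyperplane arrangements, in the linear decision tree model,'' \emph{Discrete Comput. Geom.}, vol. 61, 2019.
\bibitem{ehks} E. Ezra, S. Har-Peled, H. Kaplan, and M. Sharir, ``Decomposing arrangements of hyperplanes: VC-dimension, combinatorial dimension, and point location,'' \emph{Discrete Comput. Geom.}, vol. 64, 2020.
\bibitem{klm} D. M. Kane, S. Lovett, and S. Moran, ``Generalized comparison trees for point-location problems,'' arXiv:1804.08237, 2018.
\bibitem{madh} F. Meyer auf der Heide, ``A polynomial linear search algorithm for the $n$-dimensional knapsack problem,'' \emph{J. ACM}, vol. 31, 1984.
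\bibitem{lu} J. Lu, Z. Shen, H. Yang, and S. Zhang, ``Deep network approximation for smooth functions,'' \emph{SIAM J. Math. Anal.}, vol. 53, 2021.
\bibitem{kolmogorov} A. N. Kolmogorov, ``On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition,'' \emph{Dokl. Akad. Nauk SSSR}, vol. 114, 1957.
\bibitem{ft} A. Frank and \'E. Tardos, ``An application of simultaneous Diophantine approximation in combinatorial optimization,'' \emph{Combinatorica}, vol. 7, 1987.
\bibitem{bcs} P. B\"urgisser, M. Clausen, and M. A. Shokrollahi, \emph{Algebraic Complexity Theory}. Springer, 1997.
\bibitem{kb} R. Kannan and A. Bachem, ``Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix,'' \emph{SIAM J. Comput.}, vol. 8, 1979.
\bibitem{lll} A. K. Lenstra, H. W. Lenstra, and L. Lov\'asz, ``Factoring polynomials with rational coefficients,'' \emph{Math. Ann.}, vol. 261, 1982.
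\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{th:rep}}
\label{app:rep}

The proof has five steps. The first four provide lemmas, and the last one assembles the network.

\medskip
{\bf Step-1:} We begin with the only place where continuity of $f$ is used. For $G\subset H$, a \emph{$G$-region} is a non-empty subset of $\R^p$ obtained by prescribing a strict sign for every form in $H\setminus G$. It is open and convex, and it contains every cell that it meets. A \emph{piece} of a region is the affine map that $f$ equals on one of the cells in the region.

\begin{lemma}
\label{lem:piece}
Let $a$ be a piece of a $G$-region $\Omega$.
\begin{enumerate}[label={[\roman*]}]
\item If $a'$ is a piece of $\Omega$, then every component of $a'-a$ lies in $\spn(G)$.
\item If $x\in\Omega$ and every form in $G$ vanishes at $x$, then $f(x)=a(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
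Join the two cells by a segment that avoids all intersections of distinct hyperplanes. The segment stays in $\Omega$, so it crosses only hyperplanes $h=0$ with $h\in G$. At a crossing, the two adjacent pieces agree on a relatively open subset of the hyperplane, by continuity. Their components thus differ by multiples of $h$, which proves [i]. For [ii], the point $x$ lies in the closure of some cell in $\Omega$. If $a'$ is the piece on that cell, then $f(x)=a'(x)=a(x)$ by [i].
\end{proof}

{\bf Step-2:} Next, we show how to learn the signs of many forms with few tests. A \emph{test} of a number $g$ has the two outcomes ``$g\ge0$'' and ``$g\le0$.'' If $g=0$, either outcome is allowed. A form \emph{crosses} a set if it takes both a positive and a negative value there.

\begin{algorithm}[h]
\caption{Finding a cone around $w\in\R^k$ that none of the linear forms $y_1,\ldots,y_m$ crosses}
\label{alg:cone}
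\begin{algorithmic}[1]
\State For each $i$, test $y_i(w)$, and replace $y_i$ by $-y_i$ if the outcome is ``$\le0$.''
\For{$t=1,\ldots,k$ and, for each $t$, $\sigma=1,-1$}
\State Let $c_i$ be the coefficient of $w_t$ in the current form $y_i$, and let $I=\{i:\sigma c_i>0\}$.
\If{$I\ne\emptyset$}
\State Find $i^*\in I$ that minimizes $y_i(w)/|c_i|$, and record the form $\beta=y_{i^*}/|c_{i^*}|$.
\State $y_i\leftarrow y_i-|c_i|\beta$ for all $i\in I$.
\EndIf
\EndFor
\State Return the cone $P$ on which all recorded forms are non-negative.
\end{algorithmic}
\end{algorithm}

In Line 5 of Algorithm \ref{alg:cone}, we repeatedly split the candidates into two halves and test the difference of the two minima. This takes at most $\lceil\log m\rceil$ tests. All forms in the algorithm, and hence $P$, are determined by the initial forms and the outcomes of the tests.

\begin{lemma}
\label{lem:sample}
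Every finite non-empty list $\mathcal L$ of linear forms on $\R^k$ has $m\in O(k\log2k)$ members, with repetitions allowed, that have the following property. For every $w$, every run of Algorithm \ref{alg:cone} on these members makes $O(k\log2k)$ tests, and returns a cone that contains $w$ and is crossed by at most a quarter of $\mathcal L$.
\end{lemma}

\begin{proof}
By the choice of $i^*$, all values $y_i(w)$ remain non-negative after Line 1, so $w\in P$. The two iterations for $t$ remove the variable $w_t$ from all forms, and do not reintroduce earlier variables. At the end, all forms are zero. Each form obtained in Line 1 is therefore a non-negative combination of the recorded forms, and does not cross $P$.

The \emph{transcript} of a run lists, for each of the $2k$ iterations, either that $I$ was empty, or the index $i^*$ and the sign that $y_{i^*}$ received in Line 1. There are at most $(2m+1)^{2k}$ transcripts. The current form $y_i$ depends only on its signed initial form and on the forms recorded so far. Hence, $P$ can be reconstructed from the transcript and the at most $2k$ initial forms that it names.

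Now draw $y_1,\ldots,y_m$ independently and uniformly from $\mathcal L$. Fix a transcript, and condition on the forms that it names. This fixes $P$, if the transcript can occur at all. If more than a quarter of $\mathcal L$ crosses $P$, the probability that no other sample crosses it is at most $(3/4)^{m-2k}$. For a suitable $m\in O(k\log2k)$, we have $(2m+1)^{2k}(3/4)^{m-2k}<1$, so some sample works for all runs. The number of tests is at most $m+2k\lceil\log m\rceil$.
\end{proof}

{\bf Step-3:} We now construct one stage. Let $u_i=(4/3)^i$ for $i\in\Z$, and $\nu=\lceil\log_{4/3}N\rceil$. For $G\subset H$, define
\[
\rho_i(G)=\min\{\rank(G\setminus D):|D|\le u_i\},\qquad \Phi(G)=\sum_{i=0}^{\nu}\rho_i(G).
\]
Thus, $0\le\Phi(G)\le q(\nu+1)$. For non-empty $G$, fix a basis of $G$, and let $z\in\R^{\rank(G)}$ be the vector of values of the basis forms. Every form in $\spn(G)$ is a linear function of $z$. We put $s=\|z\|_1$. By an \emph{elementary operation}, we mean a sum, a minimum, or a maximum of two numbers, or a multiplication by a constant.

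\begin{lemma}
\label{lem:stage}
For every non-empty $G\subset H$, there is a finite tree of tests $g_v(z)$, each a positively homogeneous CPWL function, with the following properties:
\begin{enumerate}[label={[\roman*]}]
\item Each leaf carries a set $G'\subset G$ with $\rank(G')<\rank(G)$, and a strict sign for every form in $G\setminus G'$.
\item The path to a leaf with set $G'$ has $O\bigl((\Phi(G)-\Phi(G')+q+\log N)\log q\bigr)$ tests.
\item Each node holds $O(q\log q)$ registers, including $z$ and $s$. It obtains its registers and its test from the registers of its parent, or from $z$ at the root, by $O(q\log q)$ elementary operations.
\item There is $\theta_0>0$ with the following property. Suppose that $z\ne0$ descends the tree, taking the outcome ``$\ge0$'' only if $g_v(z)\ge-\theta_0s$, and the outcome ``$\le0$'' only if $g_v(z)\le\theta_0s$. Then, it reaches a leaf, and the signs carried by the leaf are correct at $z$.
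\end{enumerate}
\end{lemma}

\begin{proof}
For every pair $Z',U'\subset G$, fix a linear projection $h\mapsto\hat h$ of $\spn(Z'\cup U')$ with kernel $\spn(Z')$. Since there are finitely many subsets, there is a constant $K\ge1$ such that, for all $z$,
\begin{align}
\label{eq:K1}
|h(z)-\hat h(z)|&\le K\max_{g\in Z'}|g(z)|&&\text{for all pairs $Z',U'$ and all $h\in U'$},\\
\label{eq:K2}
\|z\|_1&\le K\max_{g\in G'}|g(z)|&&\text{for all $G'\subset G$ with $\rank(G')=\rank(G)$}.
\end{align}
An empty maximum is zero. Let $\epsilon_i=(4K)^{-i-1}$.

We first describe the tree as a procedure that acts on $z\ne0$ with exact tests. It maintains disjoint sets $U$ of unexamined forms and $Z$ of small forms, starting from $U=G$ and $Z=\emptyset$. It performs rounds $i=\nu,\nu-1,\ldots,0$. Before Round $i$, we will have
\begin{align}
\label{eq:inv}
|U|\le u_i,\qquad |h(z)|\le2\epsilon_{i+1}s\quad\text{for all }h\in Z.
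\end{align}

In Round $i$, choose $D$ with $|D|\le u_{i-5}$ and $\rank(G\setminus D)=\rho_{i-5}(G)$. Put $Z'=Z\setminus D$ and $U'=U\setminus D$. The projected forms $\hat h$, $h\in U'$, span a space of dimension
\[
k_i=\rank(Z'\cup U')-\rank(Z').
\]
Treating $s$ as one more variable, the $2|U'|$ expressions $\hat h\pm\epsilon_is$ are linear forms in $k_i+1$ variables. If $U'\neq\emptyset$, we run Algorithm \ref{alg:cone} on the sample that Lemma \ref{lem:sample} provides for this list, and obtain a cone $P$.

By (\ref{eq:K1}) and (\ref{eq:inv}), we have $|h(z)-\hat h(z)|\le\epsilon_is/2$ for $h\in U'$. We remove from $U$ every $h\in U'$ for which neither of its two forms crosses $P$. There are three cases:
\begin{itemize}
\item If $\hat h-\epsilon_is\ge0$ on $P$, then $h(z)>0$, and we assign the positive sign to $h$.
\item Otherwise, if $\hat h+\epsilon_is\le0$ on $P$, then $h(z)<0$, and we assign the negative sign.
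\item Otherwise, $|\hat h|\le\epsilon_is$ on $P$. Then $|h(z)|\le2\epsilon_is$, and we add $h$ to $Z$.
\end{itemize}
At most $|U'|/2$ members of $U'$ remain. Since $u_{i-5}\le u_i/4$, the new set $U$ has at most $u_i/2+u_i/4=u_{i-1}$ members. Thus, (\ref{eq:inv}) is maintained.

After Round $0$, the set $U$ is empty, and we let $G'=Z$. All $h\in G'$ satisfy $|h(z)|\le2\epsilon_0s=s/(2K)$. As $s>0$, inequality (\ref{eq:K2}) shows that $\rank(G')<\rank(G)$. The tree consists of the sequences of outcomes that occur in some run on some $z\ne0$. This proves [i].

For [ii], consider Round $i$ on the path to a leaf with set $G'$. At the start of this round, $Z\subset G'\subset Z\cup U$, so $Z'=G'\setminus(U\cup D)$. Since $|U\cup D|\le\frac54u_i\le u_{i+1}$, we have $\rank(Z')\ge\rho_{i+1}(G')$. Also, $Z'\cup U'\subset G\setminus D$. Therefore,
\[
\sum_{i=0}^\nu k_i\le\sum_{i=0}^\nu\bigl(\rho_{i-5}(G)-\rho_{i+1}(G')\bigr)\le\Phi(G)-\Phi(G')+6q.
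\]
Round $i$ makes $O((k_i+1)\log q)$ tests, and [ii] follows.

For [iii], the registers are $z$, $s$, and the current values of the $m\in O(q\log q)$ sample forms. Each test in Line 1 evaluates one sample form from $z$ and $s$, with $O(q)$ operations. Each test in Line 5, and each update in Line 6, takes $O(m)$ operations. The coefficients $c_i$ are determined by the node, so they are constants.

For [iv], we may assume $s=1$ by homogeneity. Given a sequence of outcomes from the root, let $A(\theta)$ be the set of $z$ with $\|z\|_1=1$ that satisfy these outcomes up to an error of $\theta$. These sets are compact, and they decrease to $A(0)$ as $\theta\downarrow0$. If the last outcome leaves the tree, then $A(0)$ is empty, and so is $A(\theta)$ for small $\theta$. If the sequence ends at a leaf, then $A(0)$ lies in the open set on which the signs of the leaf are correct, and so does $A(\theta)$ for small $\theta$. There are finitely many such sequences, so one $\theta_0$ works for all.
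\end{proof}

{\bf Step-4:} The tolerance $\theta_0$ allows us to shift the thresholds of the tests. The next lemma chooses the shifts.

\begin{lemma}
\label{lem:shift}
Let $g_1,\ldots,g_V$ and $s_1,\ldots,s_V\ge0$ be CPWL functions on $\R^p$, and let $\theta_0>0$. There are $\theta_1,\ldots,\theta_{2p+1}\in(0,\theta_0]$ and $\delta>0$ such that, for every $x$, at least $p+1$ indices $j$ satisfy
\begin{align}
\label{eq:good}
|g_v(x)-\theta_js_v(x)|\ge\delta s_v(x)\quad\text{for all }v.
\end{align}
\end{lemma}

\begin{proof}
For an integer $R$, consider the grid $\{\theta_0/R,2\theta_0/R,\ldots,\theta_0\}$, and let $\delta=\theta_0/(2R)$. Let $E(x)$ be the set of grid values that violate (\ref{eq:good}) at $x$. Each $v$ excludes at most one value, so $|E(x)|\le V$.

Partition $\R^p$ into finitely many sets on which all $g_v$ and $s_v$ are affine. On each of them, $E(x)$ is determined by the signs of the $2VR$ affine forms $g_v-(\theta\pm\delta)s_v$, where $\theta$ ranges over the grid. Any $n$ affine forms on $\R^p$ have at most $(2n+1)^p$ sign patterns. Hence, there are at most $CR^p$ distinct sets $E(x)$, where $C$ does not depend on $R$.

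Draw the $\theta_j$ independently and uniformly from the grid. The probability that, for some $x$, at least $p+1$ of them lie in $E(x)$ is at most $CR^p\,2^{2p+1}(V/R)^{p+1}$. This is less than $1$ for large $R$.
\end{proof}

{\bf Step-5:} We now chain the stages into a single tree. Start with $G=H$, $\Omega=\R^p$, and any piece $a$, whose value $a(x)$ is sent to the output. Attach the tree of Lemma \ref{lem:stage} for $G$. At a leaf with set $G'$, let $\Omega'$ be the part of $\Omega$ on which the signs of the leaf hold. If $\Omega'$ is empty, the leaf does nothing. Otherwise, $\Omega'$ is a $G'$-region, and we choose a piece $a'$ of it. The leaf adds the correction $(a'-a)(x)$ to the output. By Lemma \ref{lem:piece}[i], this correction is a linear function of $z$. If $G'\ne\emptyset$, the leaf also computes the basis values $z'$ of $G'$, which are linear in $z$, and we continue from $(G',\Omega',a')$.

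The rank drops at each stage, so a path has at most $q$ stages. The potentials in Lemma \ref{lem:stage}[ii] telescope. Every path therefore has at most
\[
\Delta\in O\bigl(q(q+\log N)\log q\bigr)
\]
tests. Let $\theta_0$ be the smallest tolerance of all stages. Apply Lemma \ref{lem:shift} to all tests, each paired with the value $s$ of its stage and viewed as a function of $x$. We build one copy of the tree for each $\theta_j$.

A real signal $y$ is represented by the two neurons $\phi(y)$ and $\phi(-y)$. Since $\min\{y,y'\}=y-\phi(y-y')$, an elementary operation takes $O(1)$ weights and no bias. A \emph{switch} with control $t$ and gain $\kappa$ sends each of its signals $y$ to two children as
\begin{align}
\label{eq:switch}
[y]_{\kappa\phi(t)}\qquad\text{and}\qquad[y]_{\kappa\phi(-t)}.
\end{align}
Whatever its inputs are, at least one child receives only zeros. If $t\neq0$ and $|y|\le\kappa|t|$, the child selected by the sign of $t$ receives $y$ unchanged.

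In Copy $j$, each test $v$ becomes a block that performs the operations of Lemma \ref{lem:stage}[iii] and passes its registers through a switch with control $g_v(z)-\theta_js$. The exact values of the registers are continuous and positively homogeneous in $z$. They are thus bounded in magnitude by $K_0s$ for some constant $K_0$, and we use the gain $\kappa=K_0/\delta$. Each leaf of a stage becomes a block that applies its linear maps. One collector per output component sums $a(x)$ and the corrections from all leaves. The output of $F$ is the component-wise median of the $2p+1$ copies, computed by a sorting network with $O(p^2)$ comparators.

Let us verify that $F(x)=f(x)$. Suppose that $\theta_j$ satisfies (\ref{eq:good}) at $x$. We claim that Copy $j$ enters each of its stages $(G,\Omega,a)$ with $x\in\Omega$, with the exact vector $z$, and with contributions so far that sum to $a(x)$. This holds at the first stage. If $z=0$, all later signals vanish, and $a(x)=f(x)$ by Lemma \ref{lem:piece}[ii]. If $z\ne0$, every control on the path has magnitude at least $\delta s$, so the switches pass the registers unchanged. By Lemma \ref{lem:stage}[iv], they reach a leaf with $x\in\Omega'$, and the sum becomes $a'(x)$. This proves the claim. If $G'=\emptyset$, then $a'(x)=f(x)$. Hence, at least $p+1$ copies output $f(x)$, and so does the median.

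Finally, we count the active weights on an arbitrary input, without assuming (\ref{eq:good}). The blocks have no biases, so a block that receives only zeros has no active neurons. Its weights, including those into the collectors, are inactive. By (\ref{eq:switch}), the remaining blocks of a copy lie on a single path. This path has at most $\Delta$ test blocks with $O(q\log q)$ weights each, and at most $q$ leaf blocks with $O(q(q+r))$ weights each. The initial linear maps take $O(q(q+r))$ weights. In total,
\[
W(x;F)\in O\bigl(p\,(\Delta q\log q+q^2(q+r))+p^2r\bigr),
\]
which gives (\ref{eq:main}). The tree has $2^{O(\Delta)}$ nodes, which gives the bound on the size. \qed

\section{Proof of Theorem \ref{th:synth}}
\label{app:synth}

{\bf Step-1:} Regard each ReLU of the conditional network as a comparison with zero. Once the outcomes of all earlier comparisons are fixed, every variable is an affine form in $x$, and the next comparison asks for the sign of an affine form. If this form is constant, the outcome is known. Otherwise, we branch on its two strict signs. This gives a binary tree $\mathcal T$ of depth at most $T$, with an affine map at each leaf. Let $H$ be the set of its at most $2^T$ forms. If $H$ is empty, then $f$ is affine and the theorem is trivial. Otherwise, all points of a cell of $H$ follow the same path, so $f$ is affine on every cell.

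Theorem \ref{th:rep} now gives an exact network $F_2$ that satisfies [i]. The count of active weights in Appendix \ref{app:rep} remains valid when $\bar x$ is replaced by any vector in $\R^q$. If this vector is zero, no neuron of $F_2$ is active.

\medskip
{\bf Step-2:} Let $s=\|\bar x\|_1$ and $0<\delta<1/3$. We implement $\mathcal T$ by switches (\ref{eq:switch}) of gain $1/\delta$ that carry $\bar x$ and one more signal, which is initially $s$. A node with form $h$ computes the control $t=h^T\bar x$ from the carried signals, and replaces the extra signal by its minimum with $|t|$. The leaves send their affine maps to a collector $F_1$, and the extra signal to a collector $\mu$. Only one path is active, and each of its internal nodes has $O(q)$ weights.

If $|h(x)|\ge\delta s$ for all forms on the path of $x$, then no signal is clipped. In this case, $F_1=f(x)$, and $\mu$ is the minimum of $s$ and these values $|h(x)|$. Otherwise, the first form with $|h(x)|<\delta s$ is evaluated exactly, and $0\le\mu<\delta s$. Thus, $\mu\ge\delta s$ implies $F_1=f(x)$.

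\medskip
{\bf Step-3:} We feed $F_2$ with $[\bar x]_{\phi(3\delta s-\mu)/\delta}$ in place of $\bar x$. This vector equals $\bar x$ if $\mu\le2\delta s$, and is zero if $\mu\ge3\delta s$. The resulting values $F_1$ and $F_2$ are continuous and positively homogeneous in $\bar x$. Hence, $\|F_1-F_2\|_\infty\le K\delta s$ for some constant $K$. We output
\[
F=F_2+[F_1-F_2]_{K\phi(\mu-\delta s)}.
\]
If $\mu\le\delta s$, then $F=F_2=f(x)$. If $\delta s<\mu\le2\delta s$, then $F_1=F_2=f(x)$, and so $F=f(x)$. If $\mu>2\delta s$, then $F=F_1=f(x)$. The network is therefore exact. The new parts add $O(q(T+r))$ active weights, so [i] holds.

If $|h(x)|\ge3\delta s$ for all $h\in H$, then $F_2$ is inactive, and $W(x;F)\in O(q(\tau(x)+r))$. As $\delta\downarrow0$, the set of all other inputs decreases to a finite union of hyperplanes. Its probability is at most $\eta$ for small $\delta$, which proves [ii]. \qed

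\section{Proof of Theorem \ref{th:size}}
\label{app:size}

We use two polynomial-time algorithms. The first finds a basis of the lattice of integer solutions of a homogeneous integer linear system \cite{kb}. The second is simultaneous approximation \cite[Proposition 1.39]{lll}: given $\tilde y\in\mathbb Q^q$ and a rational $0<\epsilon<1$, it finds $v\in\Z^q$ and an integer $Q$ such that
\begin{align}
\label{eq:lll}
1\le Q\le Q_0\triangleq2^{q^2}\epsilon^{-q},\qquad\|Q\tilde y-v\|_\infty\le\epsilon.
\end{align}
Below, ``polynomial'' means polynomial in $p,r,T,b$. We delete the parts of the conditional network that no input reaches, so that $\log S\in O(T)$.

\medskip
{\bf Step-1:} We first define the state of a stage. After multiplication by $2^{bT}$, every affine form that the conditional network computes or tests is an integer vector of $1$-norm at most $M=2^{3bT}$. Let $H$ be the set of \emph{all} non-zero integer vectors of $1$-norm at most $M$. As in Appendix \ref{app:synth}, $f$ is affine on the cells of $H$, and the pieces of $2^{bT}f$ have integer coefficients.

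The state after $\ell$ stages is a list of linearly independent vectors $v_1,\ldots,v_\ell\in\Z^q$ with entries bounded by $Q_0+1$ in magnitude, where $\epsilon=1/(4qM)$. Let $\Lambda$ be the lattice of integer vectors orthogonal to all of them, and let $G=H\cap\Lambda$. The state is \emph{valid} for $x$ if, for every $h\in H\setminus G$, the sign of $h(x)$ is the sign of the first non-zero number among $h^Tv_1,\ldots,h^Tv_\ell$. These signs then define a $G$-region $\Omega$ that contains $x$. The empty list is valid for all $x$.

A valid state yields a piece of $\Omega$ as follows. Append the unit vectors $e_1,\ldots,e_q$ to the list, where $e_1$ corresponds to the constant input. Sum the vectors of the extended list with weights $\lambda,\lambda^2,\ldots$, for a small $\lambda>0$. At this sum, every $h\in H$ has the sign of its first non-zero product with the extended list. In particular, the first component of the sum is positive, by validity for $h=e_1$ or because $e_1\in G$. After rescaling, the sum is thus an augmented input that lies in a cell in $\Omega$. We obtain the piece $a$ on this cell by running the conditional network on affine forms, deciding each comparison by the same sign rule. This takes polynomial time and $O(T)$ reads from a table of $O(S)$ records, which describe the operations and the leaves. Each record has polynomial length.

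\medskip
{\bf Step-2:} We now extend a valid state, following \cite{ft}. Let the rows of $B$ be a basis of $\Lambda$, computed from the state. The stage receives $z=B\bar x$, and we put $s=\|z\|_1$. If $s=0$, then $f(x)=a(x)$ by Lemma \ref{lem:piece}[ii]. Suppose that $s>0$.

The vector $B^T(BB^T)^{-1}z/s$ is the orthogonal projection of $\bar x/s$ onto $\spn(\Lambda)$. Let $y$ be this vector rescaled so that $\|y\|_\infty=1$. Its norm before rescaling is at least $2^{-\mathrm{poly}}$, because $B$ has polynomial bit length and maps it to a vector of $1$-norm one. Hence, there is a polynomially bounded integer $n$ such that any approximation of $z/s$ within $2^{1-n}$ yields, in polynomial time, a rational $\tilde y$ with $\|\tilde y-y\|_\infty\le\epsilon/Q_0$. By (\ref{eq:lll}), we obtain $v$ and $Q$ with
\[
\|Qy-v\|_\infty\le\frac1{2qM}.
\]
For $h\in G$, the integer $h^Tv$ is within $1/2$ of $Qh^Ty$, which is a positive multiple of $h(x)$. If $h^Tv\ne0$, it therefore has the sign of $h(x)$. Moreover, $v^Ty\ge Q-1/2>0$, whereas $y$ is orthogonal to $v_1,\ldots,v_\ell$. Appending $v$ thus gives a valid state.

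Let $B'$ and $a'$ belong to the new state. Its lattice is contained in $\Lambda$, so $B'=UB$ for an integer matrix $U$. Its region is contained in $\Omega$. By Lemma \ref{lem:piece}[i], the components of $2^{bT}(a'-a)$ are integer vectors in $\spn(G)$, and so they lie in $\Lambda$. Consequently,
\begin{align}
\label{eq:update}
z'=Uz,\qquad(a'-a)(x)=2^{-bT}U'z,
\end{align}
for integer matrices $U,U'$ that are computable in polynomial time. After $q$ stages, $G$ is empty, and the current piece equals $f$ at $x$.

\medskip
{\bf Step-3:} It remains to implement the stages. Within a stage, we represent the bits $0$ and $1$ by the signals $0$ and $s$. The AND of two bits is their minimum, and the negation of $\xi$ is $s-\xi$. Every polynomial-time computation is then a subnetwork of polynomial size without biases.

To digitize $z_i/s$, we perform a binary search for $z_i/s-\theta$ in $[-2,2]$, to accuracy $2^{-n}$, where $0<\theta\le\theta_0=2^{-n}$. Each comparison uses $t=z_i-cs-\theta s$, where the dyadic number $c$ is determined by the earlier outcomes. The signal $cs$ is a fixed linear combination of $s$ and the earlier bits. The new bit is $\min\{s,\phi(t)/\delta\}$, which is exact if $|t|\ge\delta s$.

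Each table read uses its own tree of switches (\ref{eq:switch}), of gain $1$ and depth $O(T)$, with one leaf per record. The switches carry $s$ and the address bits, and are controlled by $2\xi-s$ for the successive address bits $\xi$. A leaf sends its copy of $s$ to the collectors of the non-zero bits of its record. A read has $S\cdot\mathrm{poly}$ weights, and polynomially many of them are active on any input.

To evaluate (\ref{eq:update}), write $U$ and $U'$ as differences of non-negative matrices in binary. The product of $z_i$ with a bit represented by $\xi$ is $[z_i]_\xi$, since $|z_i|\le s$. We sum these products with the appropriate powers of two. Finally, we pass each bit of the new state to the next stage as $\min\{K\xi,s'\}$, where $s'=\|z'\|_1$ and the constant $K$ bounds the induced $1$-norms of all possible matrices $U$. If $s'=0$, all later signals and corrections vanish, as required.

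Over all states and all dyadic numbers $c$ of the search, there are finitely many pairs of functions $(z_i-cs,\,s)$ of $x$. They do not depend on $\theta$ or $\delta$. Lemma \ref{lem:shift} provides $\delta$ and $2p+1$ shifts, and we build one copy of the $q$ stages for each shift. A copy outputs the piece of the empty state plus its corrections. On every input, at least $p+1$ copies digitize exactly at every stage, and hence output $f(x)$. The median is therefore exact. The network consists of $O(pqT)$ table reads and polynomially many other weights. This gives both bounds of the theorem. \qed

\end{document}
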